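\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{remark}{REMARK}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\BM}{\mathcal B}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Leave-one-out generalized likelihood ratio tests with stable nonlinear smoothers: Martingale representation and the Wilks phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The bias of the generalized likelihood ratio test for a regression model can be removed by multiplying each residual with a fit computed without that observation. The known normal limit for this statistic relies on a smoother that is asymptotically linear in the responses. We treat nonlinear smoothers, under two assumptions on the effect of adding or deleting one observation. This effect must be $O(n^{-1/2})$ on the scale of the fit, in the sense of certain moments. The effects of two different observations must be orthogonal up to a normalized error $o(\log^{-16}n)$. For i.i.d.\ data, possibly heteroscedastic errors with eight moments, and a smooth null model with a fixed number of parameters, we prove that the statistic is asymptotically a Brownian motion evaluated at a stopping time. A leave-two-out formula estimates the stopping time itself. Conversely, every bounded stopping time arises from such a smoother. The Wilks phenomenon therefore holds when the variance estimate settles at a positive constant, and it can fail otherwise. A second explicit critical value is valid in both cases, provided the fit does not degenerate. Local power is derived, and the assumptions are verified for two families of nonlinear smoothers.

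\section{Introduction}

Conclusions drawn from a parametric regression depend on its form being adequate, so the form should be tested first. With many covariates, a test has useful power only if it adapts to some structure in the departure from the model, such as a few indices or a few active terms. Fits that adapt in this way are nonlinear in the responses, and their null behaviour is hard to describe.

Consider the hypothetical model
\begin{equation}\label{null}
Y=g(X,\vartheta)+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
where $g$ is known and $\vartheta$ is a finite-dimensional parameter. The parametric single-index model $g(\beta^\top X,\theta)$ is the leading example. The alternative model is $Y=m(X)+\varepsilon$ with $m$ unknown. Classical tests use local smoothing, as in H\"ardle and Mammen (1993) and Zheng (1996), or empirical processes, as in Stute (1997).

The generalized likelihood ratio (GLR) test of Fan, Zhang and Zhang (2001) compares the residual sums of squares of a parametric and a nonparametric fit. Its standardized null limit is free of nuisance quantities, which is called the Wilks phenomenon. Niu, Guo and Zhu (2015) improved it in two ways. They removed its diverging bias by using residual products with a leave-one-out fit. Following Guo, Wang and Zhu (2016), they also smoothed along estimated indices. Their proof uses the convergence of these indices to reduce the statistic to a quadratic form in the errors, for which theorems like those of Hall (1984) and de Jong (1987) are available. This raises the question of what happens when the fit does not become linear.

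One can avoid the question by fitting on one half of the data and testing on the other (Jankov\'a et al., 2020). In the high-dimensional quadratic problems studied by Kim and Ramdas (2024), this costs a factor $\sqrt2$ in the noncentrality. The central limit theorems for cross-validation of Bayle et al.\ (2020) and Austern and Zhou (2025) use all the data. With centring at the risk of the fitted rule, they require one observation to change the standardized summand by $o(n^{-1/2})$. Under (\ref{null}) the fitted departure is typically pure noise, and the change has exact order $n^{-1/2}$ even for a kernel smoother. Lei (2026) meets the same obstacle in predictive goodness-of-fit testing.

Several results go beyond the small-order regime. Fava (2026) proves normality of two-fold cross-fitting under a locality condition. The preprint arXiv:2612.26897 obtains non-normal limits for $K$-fold cross-validation when the training fluctuations are finite-dimensional. Normal approximations for related conditionally centred sums are given by Last, Molchanov and Schulte (2024) on Poisson spaces and by Deb (2025) for random fields. These two papers use bounds on second or higher differences of the summands.

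In this paper we describe the null behaviour of the leave-one-out statistic at the borderline order $n^{-1/2}$, using first differences only. We assume moment bounds for these differences, and approximate orthogonality, at a logarithmic rate, of the differences caused by distinct observations. The main result is that the quadratic variation of the Doob martingale of the statistic agrees asymptotically with a leave-two-out sum. The agreement is between random variables, and neither has to converge to a constant. The statistic and its variance estimate thus behave like a Brownian motion and a stopping time. We also show that every bounded stopping time occurs. So the Wilks phenomenon can fail for stable smoothers, and the mechanism of failure is optional stopping, although the data have no time order.

Section~2 constructs the test. Section~3 gives the representation, its converse, the null limits and the local power. Section~4 contains the examples. The conditions and proofs are in the Appendix.

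\section{Test statistic construction and relevant properties}

We observe an i.i.d.\ sample $Z_i=(x_i,y_i)$, $i=1,\ldots,n$, from a law $P$ that may change with $n$. The hypotheses are
\[
H_0:\ E(Y|X)=g(X,\vartheta_0)\ \mbox{for some }\vartheta_0,\qquad H_1:\ \mbox{no such $\vartheta_0$ exists}.
\]

\subsection{Bias-corrected statistic for a general smoother}

A smoother assigns to each sample $S$ a function $\hat\delta_S(\cdot)$ that estimates the departure $m-g$. It may depend on $n$, but not on the order of the points of $S$. The subscripts $-i$ and $-ij$ denote the full sample without $Z_i$, and without $Z_i$ and $Z_j$. Every data-driven step of the smoother is repeated on the reduced sample. Put
\[
\hat e_i=y_i-g(x_i,\hat\vartheta),\qquad d_i=\hat\delta_{-i}(x_i),\qquad d_{ij}=\hat\delta_{-i}(x_i)-\hat\delta_{-ij}(x_i),
\]
where $\hat\vartheta$ is a root-$n$ consistent estimate.

Niu, Guo and Zhu (2015) replace the nonparametric residual sum of squares by a sum of products of parametric and leave-one-out residuals. Without their absolute values, this gives the numerator
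\[
\sum_i\hat e_i^2-\sum_i\hat e_i(\hat e_i-d_i)=\sum_i\hat e_id_i.
\]
Let $\tilde d_i$ be the residuals from the linear regression of $d_i$ on the gradient $\dot g(x_i,\hat\vartheta)$, with $\tilde d_i=d_i$ if there is no parameter. We use
\[
T_n=\sum_{i=1}^n\hat e_i\tilde d_i .
\]
It equals $\sum_i\hat e_id_i$ when $\hat\vartheta$ solves the least squares equations.

\subsection{Leave-two-out variance estimate}

Define
\begin{equation}\label{Vhat}
\hat V_{0n}=\sum_{i}\hat e_i^2\tilde d_i^2,\qquad
\hat V_n=\hat V_{0n}+\sum_{i\ne j}\hat e_i\hat e_jd_{ij}d_{ji},\qquad
R_n=T_n/\sqrt{\hat V_n},
\end{equation}
with $R_n=0$ if $\hat V_n\le0$. The double sum accounts for each observation helping to predict the others. For a linear smoother of the errors with symmetric weights, the two parts of $\hat V_n$ have equal means when the errors are known. This explains the factor 2 in the usual variance estimates for kernel tests. For nonlinear smoothers the two parts need not be related.

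\subsection{Leave-one-out sums and their stability}\label{sec23}

The main result does not need the regression structure. For each sample $S$ of size $n-1$ or $n-2$, let $F_S\in L^2(P)$ be symmetric in $S$ and satisfy $\int F_S\,dP=0$. In the regression problem
\begin{equation}\label{Freg}
F_S(x,y)=\{y-m(x)\}\,\hat\delta_S(x)/s_n,
\end{equation}
where the constant $s_n>0$ is the scale of the fit. It cancels from $R_n$ and need not be known. In cross-validation, $F_S$ is the centred and rescaled loss.

For $|S|=n-2$, write $S+z$ for $S$ with the point $z$ added, and define the influence kernel
\[
L_S(u,z)=\sqrt n\,\{F_{S+z}(u)-F_S(u)\},\qquad L_{ij}=L_{-ij}(Z_i,Z_j).
\]
The analogues of $T_n$, $\hat V_{0n}$ and $\hat V_n$ are
\[
M_n=\frac1{\sqrt n}\sum_iF_{-i}(Z_i),\qquad Q_{0n}=\frac1n\sum_iF_{-i}^2(Z_i),\qquad Q_n=Q_{0n}+\frac1{n^2}\sum_{i\ne j}L_{ij}L_{ji}.
\]
When $L_{12}L_{21}$ is expanded, the three products that contain $F_{-12}$ have mean zero. Hence
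\begin{equation}\label{iso}
EM_n=0,\qquad EM_n^2=EQ_n .
\end{equation}
This is a finite-sample form of the isometry for Skorokhod integrals (Nualart, 2006).

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P)$. For independent $Z$, $Z'$ and samples $S$, $A$ of sizes $n-2$, $n-3$, put
\begin{equation}\label{gamma}
\gamma_n^2=E\big\langle L_S(\cdot,Z),L_S(\cdot,Z')\big\rangle^2+E\big\langle L_{A+Z'}(\cdot,Z),L_{A+Z}(\cdot,Z')\big\rangle^2 .
\end{equation}
The first term compares the effects of adding either of two points to a sample. The second compares the effects of deleting either of two points. For a degenerate $U$-statistic of order two, both reduce to the contraction in Hall's (1984) theorem.

\section{Theoretical results}

The conditions are listed in the Appendix. Condition (C1) bounds moments of $F$ and $L$, and holds in particular if $F_{-1}(Z_1)$ and $L_{12}$ have bounded eighth moments. Condition (C2) is $\gamma_n\log^{16}n\to0$. Condition (C3), used only where stated, says that $L_S$ changes little when a small fraction of $S$ is replaced. Condition (C4) concerns the errors and the null model.

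\subsection{Martingale representation}

Let $\langle M\rangle_n$ be the sum of the conditional variances of the increments of the martingale $E(M_n|Z_1,\ldots,Z_m)$, $0\le m\le n$.

\begin{theorem}\label{th1}
Under conditions (C1) and (C2), we have the following results.

(i) The increments of this martingale satisfy the Lindeberg condition, and
\[
E|Q_n-\langle M\rangle_n|\to0 .
\]

(ii) On an enlarged probability space there are a standard Brownian motion $\BM_n$ and a stopping time $\tau_n$ such that
\[
M_n=\BM_n(\tau_n),\qquad E\tau_n=EM_n^2,\qquad E|Q_n-\tau_n|\to0 .
\]

(iii) $E|Q_{0n}-EQ_{0n}|\to0$. If (C3) also holds, then $E|Q_n-EM_n^2|\to0$.
\end{theorem}

Here stopping times refer to any filtration for which the process is a Brownian motion. The next theorem shows that no bounded stopping time can be excluded.

\begin{theorem}\label{th2}
Let $\tau$ be a bounded stopping time of a standard Brownian motion $\BM$. Take $g\equiv0$, $X$ uniform on $[0,1]$ and $\varepsilon$ an independent random sign. There is a sequence of smoothers for which (\ref{Freg}) with $s_n=1$ satisfies (C1) and (C2), and
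\[
(T_n/\sqrt n,\ \hat V_n/n)\Rightarrow(\BM(\tau),\tau).
\]
\end{theorem}

\begin{remark}\rm
Condition (C2) cannot be omitted. Take a bounded function $b$ with mean zero and variance one, and $F_S(u)=n^{-1/2}b(u)\sum_{z\in S}b(z)$. Then (C1) holds and $(M_n,Q_n)\Rightarrow(\xi^2-1,\xi^2+1)$ with $\xi\sim N(0,1)$. Part (ii) and Fatou's lemma would give $Ee^{M-Q/2}\le1$ for the limit $(M,Q)$, but this expectation is infinite. The exponent 16 has not been optimized, and we do not know whether $\gamma_n\to0$ suffices.
\end{remark}

\subsection{Limiting null distribution}

From now on, (C1)--(C3) refer to the family (\ref{Freg}).

\begin{theorem}\label{th3}
Under $H_0$ and conditions (C1), (C2) and (C4), there are Brownian motions $\BM_n$ and stopping times $\tau_n$, with $v_n=E\tau_n$ bounded, such that
\[
\frac{T_n}{\sqrt n\,s_n}=\BM_n(\tau_n)+o_p(1),\qquad \frac{\hat V_n}{ns_n^2}=\tau_n+o_p(1).
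\]
Moreover, $\hat V_{0n}/(ns_n^2)$ differs by $o_p(1)$ from a bounded sequence of constants.
\end{theorem}

\begin{corollary}\label{co1}
In Theorem~\ref{th3}, suppose that $\liminf v_n>0$ and $\hat V_n/(ns_n^2)=v_n+o_p(1)$. The second requirement holds under (C3). Then $R_n\Rightarrow N(0,1)$.
\end{corollary}

This is the Wilks phenomenon for nonlinear smoothers. Some requirement on $\hat V_n$ is necessary. Given $c>0$, let $\tau$ be the first time $t\ge1$ at which $\BM(t)\ge(c+1)\sqrt t$, truncated at a large constant. By Theorem~\ref{th2} and the law of the iterated logarithm, the limiting size of the test $R_n>c$ can be arbitrarily close to one under (C1) and (C2). Theorem~\ref{th3} also gives a remedy, which is to use a sequential boundary.

\begin{corollary}\label{co2}
In Theorem~\ref{th3}, suppose that $\hat V_{0n}/(ns_n^2)$ is bounded away from zero in probability. Then, for $0<\alpha<1$,
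\[
\limsup_{n\to\infty}\ \Pr\Big\{T_n>\sqrt{\log(1/\alpha)}\ \frac{2\hat V_{0n}+\hat V_n}{2\hat V_{0n}^{1/2}}\Big\}\le\alpha .
\]
\end{corollary}

When $\hat V_n=2\hat V_{0n}$ and $\alpha=0.05$, this rule rejects for $R_n>2.45$. Neither corollary requires resampling or homoscedasticity.

\subsection{Power study}

Consider the alternatives
\[
H_{1n}:\ Y=g(X,\vartheta_0)+\Delta_n(X)+\varepsilon,\qquad E\{\Delta_n(X)\dot g(X,\vartheta_0)\}=0 .
\]
The constraint is the first-order condition for $\vartheta_0$ to be the least squares parameter. Let $\|L_S\|_{\op}$ be the norm of $L_S$ as an integral operator on $L^2(P)$.

\begin{theorem}\label{th4}
Suppose that (C1), (C2) and (C4) hold under $H_{1n}$, that $E\Delta_n^4(X)\to0$, and that $nE\Delta_n^2(X)\,E\|L_S\|_{\op}^2\to0$. Put $\mu_n=\sqrt n\,E\{\Delta_n(x_1)d_1\}/s_n$. Then the conclusions of Theorem~\ref{th3} hold with $\BM_n(\tau_n)$ replaced by $\BM_n(\tau_n)+\mu_n$.

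If also (C3) holds and $\liminf v_n>0$, then $R_n\Rightarrow N(\mu,1)$ when $\mu_n/\sqrt{v_n}\to\mu\in\mathbb R$, and $R_n\to\infty$ in probability when $\mu_n\to\infty$.
\end{theorem}

Thus the noncentrality is determined by how well the smoother predicts the departure at a new point.

\section{Examples}

The first family consists of local smoothers along a given $p\times q$ index matrix $B$, with $q$ fixed. Only their size and the influence of one observation are restricted.

\begin{proposition}\label{pr1}
Assume (C4), and let $B^\top X$ have a density bounded by $C$. Let $nh^q\ge1$, $h^q\log^{32}n\to0$ and $s_n=(nh^q)^{-1/2}$. Suppose that $Ed_1^8\le Cs_n^8$ and, for all $S$ of size $n-2$, all $x$ and all $z'=(x',y')$,
\[
|\hat\delta_{S+z'}(x)-\hat\delta_S(x)|\le Cs_n^2\{1+|y'-m(x')|\}\,I\{|B^\top(x-x')|\le h\}.
\]
Then (C1) and (C2) hold, and $\|L_S\|_{\op}=O(h^{q/2})$ uniformly in $S$.
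\end{proposition}

For instance, under a fully specified null one may standardize a compactly supported kernel sum of the errors and apply any 1-Lipschitz function vanishing at zero. Its slope may oscillate arbitrarily fast. The bound on $\|L_S\|_{\op}$ shows that, within this family, the size restriction in Theorem~\ref{th4} admits bounded departures of order $n^{-1/2}h^{-q/4}$.

The second family selects terms by soft thresholding, in the spirit of Fan (1996). Let $\varphi(x)\in\mathbb R^N$ be a dictionary. Let $\tilde g$ be a nonrandom approximation of $m$, such as a parametric fit from a separate pilot sample on which we condition. For a fixed threshold $c_0>0$, define
\begin{equation}\label{soft}
W_S=\frac1{\sqrt n}\sum_{(x,y)\in S}\varphi(x)\{y-\tilde g(x)\},\qquad
\hat\delta_S(x)=\frac1{\sqrt n}\sum_{k=1}^N\varphi_k(x)\,\mathrm{sgn}(W_{S,k})(|W_{S,k}|-c_0)_+ .
\end{equation}

\begin{proposition}\label{pr2}
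Assume (C4) and $N/\log^{32}n\to\infty$. Suppose that $E\{a^\top\varphi(X)\}^2\ge1/C$ and $E\{a^\top\varphi(X)\}^8\le C$ for all unit vectors $a$. Suppose also that $\sup|m-\tilde g|\le C$ and $nE\{m(X)-\tilde g(X)\}^2\le CN$. Then (\ref{soft}) satisfies (C1)--(C3) with $s_n=\sqrt{N/n}$, and $R_n\Rightarrow N(0,1)$ under $H_0$.
\end{proposition}

There is no upper bound on $N$, and no independence or mixing assumption on the coordinates of $\varphi(X)$.

\begin{remark}\rm
The dimension of $X$ does not enter the theorems, but the dimension of $\vartheta$ is fixed. We have not verified (C1) and (C2) for indices estimated by the iterative dimension reduction methods used by Niu, Guo and Zhu (2015).
\end{remark}

\section*{Appendix. Proofs of theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Sample spaces are standard Borel and all maps are jointly measurable. The letter $C$ denotes constants free of $n$, and $Z_{-j}$ denotes all observations except $Z_j$. The conditions are as follows.

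\begin{itemize}
\item[(C1)] With $\kappa_{ij}=L_{ij}^2+L_{ji}^2$,
\[
EF_{-1}^8(Z_1)\le C,\qquad E\{E(\kappa_{12}|Z_{-2})\}^4\le C,\qquad E\Big(\frac1n\sum_{j\ge2}\kappa_{1j}\Big)^2\le C.
\]
\item[(C2)] The coefficient in (\ref{gamma}) satisfies $\gamma_n\log^{16}n\to0$.
\item[(C3)] If $S'$ is obtained from $S$ by replacing $\lfloor\eta n\rfloor$ points with independent copies, then
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}E\{L_S(Z,Z')-L_{S'}(Z,Z')\}^2=0.
\]
\item[(C4)] $\sigma^2(X)=E(\varepsilon^2|X)\ge1/C$ and $E(\varepsilon^8|X)\le C$. The dimension of $\vartheta$ is fixed and $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$. For $|\vartheta-\vartheta_0|\le1/C$, the first three derivatives of $g(x,\vartheta)$ in $\vartheta$ are bounded by $G(x)$, where $EG^8(X)\le C$. The eigenvalues of $\Sigma=E\dot g(X,\vartheta_0)\dot g(X,\vartheta_0)^\top$ are at least $1/C$.
\end{itemize}

We first fix some notation. The symbol $\|\cdot\|$ is the norm of $L^2(P)$ or of $L^2(P\otimes P)$. For a random number, function or kernel $\xi$, put $[\xi]_q=(E\|\xi\|^q)^{1/q}$. For kernels, $\tr(KK')=\iint K(u,z)K'(z,u)P(du)P(dz)$. Let $\omega=\gamma_n^{1/2}+n^{-1/2}$, so that $\omega\log^8n\to0$. In the proof of Theorem~\ref{th1}, $m$ is a sample size, and
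\[
S_m=(Z_1,\ldots,Z_m),\qquad r=n-m,\qquad t=m/n .
\]

Let $f$ be a symmetric function of $k$ observations with values in a Hilbert space. For $|A|\le k$, write $\bar f_A$ for its mean when $|A|$ of its arguments are fixed at $A$. Given $A$, the projections of $f-\bar f_A$ on the remaining single observations are orthogonal. Bessel's inequality gives, for $|A|<k$,
\begin{equation}\label{bessel}
(k-|A|)\int\|\bar f_{A+w}-\bar f_A\|^2P(dw)\le E(\|f\|^2\,|\,A).
\end{equation}

We apply this notation to $F$ on samples of size $n-1$, and to the centred kernel
\[
K_S(u,z)=L_S(u,z)-\int L_S(u,w)P(dw).
\]
Then $\bar K_A(\cdot,z)=\sqrt n(\bar F_{A+z}-\bar F_A)$, and this kernel is centred in both arguments. The second difference
\[
H_A(u,z,w)=\bar K_{A+w}(u,z)-\bar K_A(u,z)
\]
is centred in all three arguments and is symmetric in $(z,w)$. Abbreviate $\bar F_m=\bar F_{S_m}$, $\bar K_m=\bar K_{S_m}$ and $H_m=\bar K_m-\bar K_{m-1}$.

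Since $E(M_n|S_m)=n^{-1/2}\sum_{i\le m}\bar F_{S_m-Z_i}(Z_i)$, the martingale increments are $D_m(Z_{m+1})$, where
\begin{equation}\label{Dm}
D_m=\frac1{\sqrt n}\bar F_m+\frac1n\sum_{i\le m}\bar K_{S_m-Z_i}(Z_i,\cdot).
\end{equation}
Thus $\langle M\rangle_n=\sum_{m=0}^{n-1}\|D_m\|^2$. Each $D_m$ is symmetric in $S_m$, and $(D_m)$ is an $L^2(P)$-valued martingale.

\begin{lemma}\label{le1}
Under (C1) and (C2), the following bounds hold whenever the terms are defined. In (b) and (c), $r\ge4$.

(a) $[\bar F_m(Z)]_8+[\bar K_m(Z,\cdot)]_8+[\bar K_m(\cdot,Z)]_8\le C$ and $E\|\bar K_m\|_{\op}^4\le\omega^4$. Also $[L_S-K_S]_4\le\omega$, and (C1) holds with $K$ in place of $L$.

(b) $[H_m]_4\le Cr^{-1/2}$ and $[\tr(\bar K_{m-1}H_m)]_2\le C\omega r^{-1/2}$.

(c) $[D_m]_8\le Cr^{-1/2}$ and $[D_m-D_{m-1}]_2\le Cr^{-1}$.

(d) $[H_m]_2^2\le C\omega$ and $[D_m]_2^2\le C\omega$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le1}.}
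(a) The operator $K_S$ is $L_S$ composed with the projection onto centred functions. So both $\|K_S\|_{\op}$ and $\|L_S-K_S\|$ are at most $\|L_S\|_{\op}$, and
\[
E\|L_S\|_{\op}^4\le E\|L_S^*L_S\|^2\le\gamma_n^2.
\]
Next, $|L_S(u,z)-K_S(u,z)|\le\|L_S(u,\cdot)\|$, which has a bounded eighth moment by (C1). Hence (C1) holds for $K$. Jensen's inequality gives the bounds for the conditional means.

(b) Let $A=S_{m-1}$. By the symmetry of $H_A$, and by (\ref{bessel}) for $f=K_S(\cdot,w)$ with $w$ fixed,
\[
\|H_A(\cdot,\cdot,w)\|^2=\int\|H_A(\cdot,w,z)\|^2P(dz)\le\frac Cr\,E\{\|K_S(\cdot,w)\|^2\,|\,A\}.
\]
With (a), this proves the first bound. Given $A$, the second moment of $\tr(\bar K_{m-1}H_m)$ is the squared $L^2(P)$ norm of a function of $Z_m$. By duality and the same symmetry, it equals
\begin{align*}
\sup_{\|v\|=1}\Big\{\iiint\bar K_A(z,u)H_A(u,w,z)v(w)\,dP^3\Big\}^2
&\le\|\bar K_A\|^2\sup_{\|v\|=1}\int\|\bar K_{A+z}v-\bar K_Av\|^2P(dz)\\
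&\le\frac Cr\|\bar K_A\|^2E(\|K_S\|_{\op}^2\,|\,A).
\end{align*}
The last step is (\ref{bessel}) for $f=K_Sv$. Take expectations and use the Cauchy--Schwarz inequality.

(c) The functions $\xi_i=K_{S_{n-1}-Z_i}(Z_i,\cdot)$, $i\le n-1$, are exchangeable and $[\xi_i]_8\le C$. The conditional mean $E(\xi_i|S_m)$ is the $i$th summand in (\ref{Dm}) if $i\le m$, and is zero if $i>m$. So, for $k\le\min(m,r-1)$,
\[
\Big[\sum_{i\le k}E(\xi_i|S_m)\Big]_8\le\Big[\sum_{i\le k}(\xi_i-\xi_{m+i})\Big]_8\le C\sqrt k .
\]
Indeed, exchangeability lets us attach independent random signs to the differences, and Khintchine's inequality in Hilbert space applies. Splitting $\{1,\ldots,m\}$ into at most $Cn/r$ groups of size at most $r-1$ gives the first bound, for all $r\ge2$. The second follows from (\ref{bessel}) with $f=D_{m+\lfloor r/2\rfloor}$ and $A=S_{m-1}$.

(d) By symmetry and Jensen's inequality, $[H_m]_2$ and $[D_m]_2$ increase with $m$, so it suffices to treat the last index. Let $|A|=n-3$. Expanding about $A$ and using the centring of $\bar K_A$ and $H_A$,
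\[
E\langle K_{A+Z'}(\cdot,Z),K_{A+Z}(\cdot,Z')\rangle=E\|H_A(\cdot,Z,Z')\|^2=[H_{n-2}]_2^2 .
\]
By (a), replacing $K$ by $L$ on the left changes it by at most $C\omega$, and the result is at most $\gamma_n$. Hence $[H_{n-2}]_2^2\le C\omega$. The same expansion gives
\[
E\langle\xi_1,\xi_2\rangle=E\langle H_A(Z,\cdot,Z'),H_A(Z',\cdot,Z)\rangle\le[H_{n-2}]_2^2.
\]
Now (\ref{Dm}) yields $[D_{n-1}]_2^2\le C(n^{-1}+\omega)$. $\Box$

\medskip
The next lemma is a version of the classical variance bound for $U$-statistics sampled without replacement.

\begin{lemma}\label{le2}
Let $\rho_{ij}=\rho_{ji}=\rho(Z_i,Z_j;S_m-Z_i-Z_j)$, where $\rho$ is symmetric in the points of its last argument. Let $U$ be the average of $\rho_{ij}$ over $i\ne j\le m$, and let $\rho_{m\cdot}$ be the average of $\rho_{mj}$ over $j<m$. For $4\le\ell\le m$,
\[
[E(U-\rho_{m-1,m}\,|\,S_{m-\ell})]_2\le C\ell^{-1/2}[\rho_{m\cdot}]_2+C\ell^{-1}[\rho_{12}]_2 .
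\]
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le2}.}
Let $U_\ell$ be the average over pairs among the last $\ell$ indices. By symmetry, $U_\ell$ and $\rho_{m-1,m}$ have the same conditional mean given $S_{m-\ell}$, and $EU_\ell U=EU^2$. So the square of the left side is at most $E(U_\ell-U)^2=EU_\ell^2-EU^2$.

With $c_0=E\rho_{12}\rho_{34}$, $c_1=E\rho_{12}\rho_{13}$ and $c_2=E\rho_{12}^2$,
\[
EU_\ell^2=\frac{(\ell-2)(\ell-3)c_0+4(\ell-2)c_1+2c_2}{\ell(\ell-1)},\qquad
E\rho_{m\cdot}^2=\frac{(m-2)c_1+c_2}{m-1}.
\]
Since $U=U_m$, we get $EU_\ell^2-EU^2\le C(|c_0|+|c_1|)/\ell+Cc_2/\ell^2$. The two formulas and $0\le EU^2\le E\rho_{m\cdot}^2$ also give $|c_0|+|c_1|\le C(E\rho_{m\cdot}^2+c_2/m)$. $\Box$

\medskip
The key step compares $\|D_m\|^2$ with
\[
\Lambda_m=\frac1n\big\{\|\bar F_m\|^2+t\|\bar K_{m-1}\|^2+2t\tr\bar K_{m-1}^2\big\}+t^2\tr H_{m-1}^2 .
\]

\begin{lemma}\label{le3}
Under (C1) and (C2), for $4\le\ell\le\min(m,r)$,
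\[
[E(\|D_m\|^2-\Lambda_m\,|\,S_{m-\ell})]_1\le C\ell^{-1}(\omega+\ell^{-1/6}).
\]
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le3}.}
Write $D_m=m^{-1}\sum_{i\le m}\phi_i$, where
\[
\phi_i=n^{-1/2}\bar F_m+t\bar K_{S_m-Z_i}(Z_i,\cdot),\qquad [\phi_i]_8\le C.
\]
Put $\rho_{ij}=\langle\phi_i,\phi_j\rangle$, and let $U'$ be the average of the $\|\phi_i\|^2$. Then
\begin{equation}\label{split}
\|D_m\|^2=U+m^{-1}(U'-U).
\end{equation}

{\it Size of one entry.} With $A=S_{m-2}$,
\begin{equation}\label{expand}
\bar K_{m-1}(Z_m,\cdot)=\bar K_A(Z_m,\cdot)+H_A(Z_m,\cdot,Z_{m-1}),
\end{equation}
and likewise with $Z_m$ and $Z_{m-1}$ interchanged. By Lemma~\ref{le1}, the last term has $[\cdot]_2\le Cr^{-1/2}$ and $[\cdot]_8\le C$. Interpolation gives $[\cdot]_4\le Cr^{-1/6}$. Also
\[
E\langle\bar K_A(Z_m,\cdot),\bar K_A(Z_{m-1},\cdot)\rangle^2=E\|\bar K_A\bar K_A^*\|^2\le E\|\bar K_A\|_{\op}^2\|\bar K_A\|^2\le C\omega^2 .
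\]
Therefore $[\rho_{12}]_2\le C(\omega+r^{-1/6})$.

{\it Size of a row mean.} We have $\rho_{m\cdot}=(m\langle\phi_m,D_m\rangle-\|\phi_m\|^2)/(m-1)$ and
\[
\langle\phi_m,D_m\rangle=n^{-1/2}\langle\bar F_m,D_{m-1}\rangle+t(\bar K_{m-1}D_{m-1})(Z_m)+\langle\phi_m,D_m-D_{m-1}\rangle .
\]
The first two terms have $[\cdot]_2\le C\omega r^{-1/2}$. Interpolation in Lemma~\ref{le1}(c) gives $[D_m-D_{m-1}]_{8/3}\le Cr^{-5/6}$, which bounds the third by H\"older's inequality. Thus
\[
[\rho_{m\cdot}]_2\le C(\omega r^{-1/2}+r^{-5/6}+m^{-1}).
\]

{\it Reduction to the last two observations.} By Lemma~\ref{le2}, we may replace $U$ by $\rho_{m-1,m}$ inside $E(\cdot|S_{m-\ell})$ at a cost of $C\ell^{-1}(\omega+\ell^{-1/6})$. The term $U/m$ in (\ref{split}) has $[\cdot]_2\le[\rho_{m\cdot}]_2/m\le C\ell^{-3/2}$. Lemma~\ref{le2} for the array $(\|\phi_i\|^2+\|\phi_j\|^2)/2$ replaces $U'/m$ by $\|\phi_m\|^2/m$ at a cost of $C\ell^{-3/2}$. At the same cost, the latter may be replaced by $(t/n)\|\bar K_{m-1}(Z_m,\cdot)\|^2$. Its mean given $S_{m-1}$ is $(t/n)\|\bar K_{m-1}\|^2$.

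It remains to compute the mean of $\rho_{m-1,m}$ given $A$. The product of the two $\bar F_m$ terms is $\|\bar F_m\|^2/n$. Since $\bar F_m=\bar F_{m-1}+n^{-1/2}\bar K_{m-1}(\cdot,Z_m)$,
\[
E\{\langle\bar F_m,\bar K_{m-1}(Z_m,\cdot)\rangle\,|\,S_{m-1}\}=n^{-1/2}\tr\bar K_{m-1}^2 .
\]
So the two mixed products contribute $(2t/n)E(\tr\bar K_{m-1}^2|A)$. By (\ref{expand}), centring and the symmetry of $H_A$, the last product contributes
\[
t^2\iiint H_A(u,z,w)H_A(w,z,u)\,dP^3=t^2\iiint H_A(u,w,z)H_A(w,u,z)\,dP^3=t^2E(\tr H_{m-1}^2|A).
\]
These are the four terms of $\Lambda_m$. $\Box$

\medskip
Now define
\[
V_m=\frac{m+1}n\|\bar F_m\|^2+\Big(\frac{m+1}n\Big)^2\tr\bar K_{m-1}^2,\qquad 1\le m\le n-1 .
\]

\begin{lemma}\label{le4}
Under (C1) and (C2), $[Q_n-V_{n-1}]_1\to0$ and $[Q_{0n}-\|\bar F_{n-1}\|^2]_1\to0$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le4}.}
The variable $Q_n$ is the average over $i\ne j$ of
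\[
\rho_{ij}=\tfrac12\{F_{-i}^2(Z_i)+F_{-j}^2(Z_j)\}+(1-n^{-1})L_{ij}L_{ji}.
\]
Let $\rho_{ij}^0$ be the mean of $\rho_{ij}$ over $(Z_i,Z_j)$, and let $Q^0$ be the average of the $\rho^0_{ij}$.

Replace one observation other than $Z_i,Z_j$ by an independent copy. In $L^2$, this changes $F_{-i}(Z_i)$ by at most $Cn^{-1/2}$. It changes $L_{ij}$ by at most $C\omega^{1/2}$, by Lemma~\ref{le1}(a) and (d). So it changes $\rho_{ij}$ and $\rho_{ij}^0$ by $o(1)$ in $L^1$. It follows that replacing any one observation changes $Q_n$ and $Q^0$ by $o(1)$ in $L^1$.

The samples on which $\rho^0_{ij}$ and $\rho^0_{n-1,n}$ depend differ by at most two replacements. Hence $[Q^0-\rho^0_{n-1,n}]_1\to0$. Further,
\[
\rho^0_{n-1,n}=E(\|\bar F_{n-1}\|^2|S_{n-2})+(1-n^{-1})\tr L_{S_{n-2}}^2,
\]
which is within $o(1)$ of $V_{n-1}$ in $L^1$ by Lemma~\ref{le1}(a).

It remains to compare $Q_n$ with $Q^0$. Let $\Gamma$ be $Q_n-Q^0$ clipped to $[-1,1]$. Let $\Gamma'$ be its value after $Z_1$ is replaced, and $\Gamma''$ its value after $Z_2$ is replaced as well. Then $[\Gamma-\Gamma']_2=[\Gamma'-\Gamma'']_2\to0$. Since $\Gamma-\Gamma'$ is symmetric in $Z_2,\ldots,Z_n$, (C1) gives
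\[
E|\Gamma-\Gamma'||\rho_{12}|=E\Big\{|\Gamma-\Gamma'|\frac1{n-1}\sum_{j\ge2}|\rho_{1j}|\Big\}\le C[\Gamma-\Gamma']_2 .
\]
Since $\Gamma'-\Gamma''$ does not involve $Z_1$, (C1) also gives
\[
E|\Gamma'-\Gamma''||\rho_{12}|=E\{|\Gamma'-\Gamma''|\,E(|\rho_{12}|\,|\,Z_{-1})\}\le C[\Gamma'-\Gamma'']_2 .
\]
Consequently
\[
E\Gamma Q_n=E\Gamma\rho_{12}=E\Gamma''\rho_{12}+o(1)=E\Gamma\rho^0_{12}+o(1)=E\Gamma Q^0+o(1).
\]
This says that $E\min(|Q_n-Q^0|,|Q_n-Q^0|^2)\to0$, and so $[Q_n-Q^0]_1\to0$. Omitting $L_{ij}L_{ji}$ throughout proves the statement for $Q_{0n}$. $\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th1}.}
Put $\lambda=(\log n)^{-9/8}$, $r_0=\lceil\log^8n\rceil$, $m_0=\lceil\lambda n\rceil$ and $m_1=n-r_0$. Write $\sum'$ for the sum over $m_0\le m\le m_1$. By Lemma~\ref{le1}(c) and (d), the remaining indices satisfy
\begin{equation}\label{ends}
\sum_{m<m_0}E\|D_m\|^2+\sum_{m>m_1}E\|D_m\|^2\le C\lambda+Cr_0\omega\to0 .
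\end{equation}

{\it Step 1: replacing $\|D_m\|^2$ by $\Lambda_m$.} Let $\Xi_m=\|D_m\|^2-\Lambda_m$, so that $[\Xi_m]_2\le C/r$ by Lemma~\ref{le1}. Put $\ell_m=\lceil\lambda r\rceil$ and $\Xi_m^0=E(\Xi_m|S_{m-\ell_m})$. For large $n$, Lemma~\ref{le3} applies and gives
\[
{\sum}'[\Xi_m^0]_1\le C\lambda^{-1}\omega\log n+C\lambda^{-7/6}r_0^{-1/6}\to0 .
\]
The variables $\Xi_m-\Xi_m^0$ and $\Xi_k-\Xi_k^0$ are orthogonal when $k\le m-\ell_m$. Therefore
\[
E\Big\{{\sum}'(\Xi_m-\Xi_m^0)\Big\}^2\le C{\sum}'\ell_m/r^2\le C\lambda\log n\to0 .
\]

{\it Step 2: summing $\Lambda_m$.} Direct subtraction gives
\begin{align*}
V_m-V_{m-1}-\Lambda_m={}&n^{-2}\tr\bar K_{m-1}^2+2t^2\tr(\bar K_{m-2}H_{m-1})\\
&+t\{\|\bar F_m\|^2-\|\bar F_{m-1}\|^2-n^{-1}\|\bar K_{m-1}\|^2\}.
\end{align*}
The first terms sum to $O(n^{-1})$ in $L^1$. The second terms are martingale differences, with total variance at most $C\omega^2\log n$ by Lemma~\ref{le1}(b). For the third, note that
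\begin{equation}\label{dF}
\|\bar F_m\|^2-\|\bar F_{m-1}\|^2=2n^{-1/2}(\bar K_{m-1}^*\bar F_{m-1})(Z_m)+n^{-1}\|\bar K_{m-1}(\cdot,Z_m)\|^2
\end{equation}
has conditional mean $\|\bar K_{m-1}\|^2/n$ and second moment at most $C\omega^2/n$. So the third terms are martingale differences with total variance at most $C\omega^2$. Hence
\[
\Big[{\sum}'\Lambda_m-(V_{m_1}-V_{m_0-1})\Big]_1\to0.
\]

Now $[V_{m_0-1}]_1\le C\lambda$. Also $[\bar F_{n-1}-\bar F_{m_1}]_2^2\le Cr_0/n$ and $[\bar K_{n-2}-\bar K_{m_1-1}]_2^2\le Cr_0\omega$, so $[V_{m_1}-V_{n-1}]_1\to0$. With (\ref{ends}), Step~1 and Lemma~\ref{le4}, this proves $E|Q_n-\langle M\rangle_n|\to0$.

{\it Step 3: the Lindeberg condition.} Fix $\eta>0$ and let $\chi(x)=\mathrm{sgn}(x)(|x|-\eta)_+$. Then $x^2I(|x|>2\eta)\le2x\chi(x)$. By exchangeability of the $\phi_i$ and the centring of $\bar K_{m-1}$,
\[
E\langle D_m,\chi(D_m)\rangle=n^{-1/2}E\langle\bar F_m,\chi(D_m)\rangle+tE\langle\bar K_{m-1}(Z_m,\cdot),\chi(D_m)-\chi(D_{m-1})\rangle .
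\]
Let $I_m=I\{|D_m(Z)|>\eta\}$. Then $EI_m\le C/r$, where the constants now depend on $\eta$. By H\"older's inequality the first term is at most $Cn^{-1/2}r^{-3/4}$. The second is at most
\[
[D_m-D_{m-1}]_2\,\big\{t^2E\bar K_{m-1}^2(Z_m,Z)(I_{m-1}+I_m)\big\}^{1/2}.
\]

For the part with $I_{m-1}$, integrate over $Z_m$ and use Lemma~\ref{le1}(a) to obtain the bound $Cr^{-1/2}$. For the part with $I_m$, identify $Z$ with $Z_n$ and use the symmetry of $I_m$ in $S_m$. This replaces $t^2\bar K_{m-1}^2(Z_m,Z_n)$ by
\[
\frac tn\sum_{i\le m}\bar K_{S_m-Z_i}^2(Z_i,Z_n)\le E\Big\{\frac1n\sum_{i<n}K_{-in}^2(Z_i,Z_n)\,\Big|\,S_m,Z_n\Big\}.
\]
The right side is bounded in $L^2$ by (C1) for $K$, so this part is also at most $Cr^{-1/2}$.

Altogether $E\langle D_m,\chi(D_m)\rangle\le Cr^{-5/4}$, and $\sum'r^{-5/4}\to0$. With (\ref{ends}), this shows that $\sum_mED_m^2(Z)I\{|D_m(Z)|>2\eta\}\to0$. Part (i) is proved.

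{\it Step 4: embedding.} We use Skorokhod's construction (see Hall and Heyde, 1980). Given $S_m$, the centred law of $D_m(Z)$ is a mixture of centred laws on two points $-a\le0\le b$. Draw $(a,b)$, and run the Brownian motion until its increment reaches $-a$ or $b$. Call the duration $\sigma_m$. Then draw $Z_{m+1}$ from $P$ conditioned on $D_m(Z_{m+1})$ being this increment. Place all auxiliary randomness in the initial $\sigma$-field. The $Z_i$ are then i.i.d.\ with law $P$, and $\tau_n=\sum_m\sigma_m$ is a stopping time with $\BM_n(\tau_n)=M_n$.

Given $(a,b)$, the duration has mean $ab$ and second moment $ab(a^2+3ab+b^2)/3$. The increment $\zeta$ satisfies $E\zeta^2=ab$ and $E\min(\zeta^2,\zeta^4)\ge\frac12ab\min\{1,(a\vee b)^2\}$. So $\sigma_m$ has mean $\|D_m\|^2$ given the previous steps, and
\[
\sum_mE\min(\sigma_m,\sigma_m^2)\le C\sum_mE\min\{D_m^2(Z),D_m^4(Z)\}\to0,
\]
by Step~3 and $EM_n^2\le C$. Splitting each $\sigma_m$ at 1 gives
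\[
E|\tau_n-\langle M\rangle_n|\le\Big\{\sum_mE\sigma_m^2I(\sigma_m\le1)\Big\}^{1/2}+2\sum_mE\sigma_mI(\sigma_m>1)\to0 .
\]
This proves (ii).

{\it Step 5: concentration.} The Efron--Stein inequality and (\ref{dF}) give $\mathrm{Var}\|\bar F_{n-1}\|^2\le C\omega^2$. With Lemma~\ref{le4}, this proves the claim for $Q_{0n}$.

For fixed $\eta\in(0,1)$, take $m=n-2-\lfloor\eta n\rfloor$. The same inequality and Lemma~\ref{le1}(b) give
\[
\mathrm{Var}(\tr\bar K_m^2)\le mE\{2\tr(\bar K_{m-1}H_m)+\tr H_m^2\}^2\le Cn(\omega^2r^{-1}+r^{-2})\to0 .
\]
Moreover $[\bar K_{n-2}-\bar K_m]_2\le[L_S-L_{S'}]_2$, with $S'$ as in (C3). Letting $n\to\infty$ and then $\eta\downarrow0$, we get $[V_{n-1}-EV_{n-1}]_1\to0$. Lemma~\ref{le4} and (\ref{iso}) complete the proof. $\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th2}.}
We imitate a martingale by oscillations at widely separated frequencies. This device is familiar in harmonic analysis; see Bourgain (1983).

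{\it Reduction.} Suppose $\tau\le t_0$. Fix $J$ and round $\tau$ up to a multiple $\tau_J$ of $t_0/J$. Let $\xi_1,\ldots,\xi_J$ be the standardized increments of $\BM$ on this grid. The probability
\[
p_a=\Pr(\tau_J\le at_0/J\,|\,\xi_1,\ldots,\xi_J)
\]
depends only on $\xi_1,\ldots,\xi_a$. Take an independent $\xi_0\sim N(0,1)$ and put $b_a=\sqrt{t_0/J}\,I\{\Phi(\xi_0)>p_{a-1}\}$. Then $(\BM(\tau_J),\tau_J)$ has the law of
\begin{equation}\label{target}
\Big(\sum_{a=1}^Jb_a\xi_a,\ \sum_{a=1}^Jb_a^2\Big),\qquad b_a=b_a(\xi_0,\ldots,\xi_{a-1}).
\end{equation}
Each $b_a$ can be approximated in probability by Lipschitz functions with values in $[0,\sqrt{t_0/J}]$. It is therefore enough to realize (\ref{target}) for fixed $J$ and such Lipschitz $b_a$, with (C2) holding and with the upper limits of the moments in (C1) depending only on $t_0$. A sufficiently slow diagonal sequence then proves the theorem.

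{\it Construction.} Use distinct binary digits of $x$ to define independent signs $r_{ak}(x)$, $0\le a\le J$, $1\le k\le n$. The variables $\zeta_{ak}(z)=y\,r_{ak}(x)$ are again independent signs. Let $\nu_a=n^{(a+1)/(4J+4)}$ and $W_{ak}=n^{-1/2}\sum_{z\in S}\zeta_{ak}(z)$. Define
\[
N_a(S)=\sqrt{2/n}\sum_k\sin(\nu_aW_{ak}),\qquad F_{a,S}=\nu_a^{-1}\sqrt{2/n}\sum_k\cos(\nu_aW_{ak})\zeta_{ak}.
\]
Write $b_a(S)=b_a(N_0(S),\ldots,N_{a-1}(S))$ and set $F_S=\sum_{a\ge1}b_a(S)F_{a,S}$. This has the form (\ref{Freg}) with $s_n=1$.

The summands of the $N_a$ are independent, symmetric and bounded, and
\[
2E\sin^2(\nu_aW_{ak})=1-\cos^{|S|}(2\nu_a/\sqrt n)\to1.
\]
So $(N_0,\ldots,N_J)\Rightarrow(\xi_0,\ldots,\xi_J)$, with bounded moments. By Khintchine's inequality, the $L^8(P)$ norm of $F_{a,S}$ is at most $C/\nu_a$ for every $S$.

{\it The conditions.} The addition formula gives
\[
N_a(S+z)=\cos(\nu_a/\sqrt n)N_a(S)+\nu_a\sin(\nu_a/\sqrt n)F_{a,S}(z).
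\]
Hence $[b_a(S+Z)-b_a(S)]_8=O(\nu_{a-1}/\sqrt n)$. The contribution of these changes to $L_S(Z',Z)$ is $O(\nu_{a-1}/\nu_a)=O(1/\nu_0)$ in $L^8$. The addition formula for the cosine then shows that $L_S$ is within $O(1/\nu_0)$ in $L^8$ of
\[
L_S^0(u,z)=-\sum_{a\ge1}b_a(S)\sqrt{2/n}\sum_k\sin(\nu_aW_{ak})\zeta_{ak}(u)\zeta_{ak}(z).
\]
Khintchine's inequality gives $[L_S^0(Z',Z)]_8\le C\sqrt{t_0}$ with an absolute constant. So (C1) holds as required.

Independence of the signs gives $E\langle L_S^0(\cdot,Z),L_S^0(\cdot,Z')\rangle^2=O(1/n)$. Adding one point to $S$ changes $L_S^0(\cdot,Z)$ by $O(\nu_J/\sqrt n)=O(n^{-1/4})$ in $[\cdot]_4$. Thus $\gamma_n=O(1/\nu_0)$, and (C2) holds.

{\it The limit.} Replacing $b_a(S_n-Z_i)$ by $b_a(S_n)$ changes $M_n$ by $O(1/\nu_0)$ in $L^1$. With $W_{ak}$ computed from $S_n$, the addition formula gives
\[
\frac1{\sqrt n}\sum_iF_{a,-i}(Z_i)=\frac{\sin(\nu_a/\sqrt n)}{\nu_a/\sqrt n}N_a(S_n)+\frac{\cos(\nu_a/\sqrt n)}{\nu_a}\sqrt{\frac2n}\sum_kW_{ak}\cos(\nu_aW_{ak}).
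\]
The last term is $O_p(1/\nu_a)$, because its summands are independent and symmetric with bounded variances. So $M_n=\sum_ab_a(S_n)N_a(S_n)+o_p(1)$.

Finally, Lemma~\ref{le4} and the law of large numbers give
\[
Q_n=\tr(L^0_{S_{n-2}})^2+o_p(1)=\sum_ab_a^2(S_n)+o_p(1).
\]
Hence $(T_n/\sqrt n,\hat V_n/n)=(M_n,Q_n)$ converges to (\ref{target}). $\Box$

\bigskip
\noindent{\it Proof of Theorems~\ref{th3} and \ref{th4} and Corollaries~\ref{co1} and \ref{co2}.}
The null hypothesis is the case $\Delta_n=0$. Put $a_S=\hat\delta_S/s_n$ and $k_{ij}=\sqrt n\,d_{ij}/s_n$, so that $L_{ij}=\varepsilon_ik_{ij}$. Neither $a_{-1}(x_1)$ nor $k_{12}$ involves $\varepsilon_1$. So (C1), $\sigma^2\ge1/C$ and the Cauchy--Schwarz inequality give, for any function $b$,
\begin{equation}\label{weight}
Eb^2(x_1)\{a_{-1}^2(x_1)+k_{12}^2\}\le C[b(X)]_4^2 .
\end{equation}
Since $\int ba_S\,dP=\langle\varepsilon b/\sigma^2,F_S\rangle$, the Efron--Stein inequality bounds the variance of $\int ba_{-i}\,dP$ by $C[b(X)]_2^2E\|L_S\|_{\op}^2$. Apply (\ref{iso}) to the family $ba_S-\int ba_S\,dP$ and use (\ref{weight}). We obtain
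\begin{equation}\label{lln}
\mathrm{Var}\Big\{\frac1{\sqrt n}\sum_ib(x_i)a_{-i}(x_i)\Big\}\le C[b(X)]_4^2+Cn[b(X)]_2^2\,E\|L_S\|_{\op}^2 .
\end{equation}

Write $\tilde d_i/s_n=a_{-i}(x_i)-\hat c^\top\dot g(x_i,\hat\vartheta)$. By (C4), and by (\ref{lln}) for the coordinates of $\dot g(\cdot,\vartheta_0)$,
\[
\hat c=c_n+o_p(1),\qquad c_n=\Sigma^{-1}E\{\dot g(x_1,\vartheta_0)a_{-1}(x_1)\}=O(1).
\]
The family $F_S^*=F_S-\varepsilon\,c_n^\top\dot g(x,\vartheta_0)$ is centred and has the same kernel $L_S$. It satisfies (C1) and (C2), and also (C3) if $F_S$ does. Denote its statistics by $M_n^*$, $Q_{0n}^*$ and $Q_n^*$.

Expand $g(x_i,\vartheta_0)$ about $\hat\vartheta$. The linear term is orthogonal to $(\tilde d_i)$ and the remainder is $O_p(n^{-1})G(x_i)$. Thus
\[
\frac{T_n}{\sqrt n\,s_n}=\frac1{\sqrt n}\sum_i\{\varepsilon_i+\Delta_n(x_i)\}\{a_{-i}(x_i)-\hat c^\top\dot g(x_i,\hat\vartheta)\}+o_p(1).
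\]
A second-order Taylor expansion shows that replacing $\hat\vartheta$ by $\vartheta_0$ changes $n^{-1/2}\sum_i\varepsilon_i\dot g(x_i,\hat\vartheta)$ by $o_p(1)$. The constraint on $\Delta_n$ gives $n^{-1/2}\sum_i\Delta_n(x_i)\dot g(x_i,\hat\vartheta)=O_p([\Delta_n(X)]_4)$. By (\ref{lln}) with $b=\Delta_n$, we conclude that
\[
T_n/(\sqrt n\,s_n)=M_n^*+\mu_n+o_p(1).
\]

Next, $|\hat e_i-\varepsilon_i|\le|\Delta_n(x_i)|+O_p(n^{-1/2})G(x_i)$. So (\ref{weight}) and $\hat c-c_n=o_p(1)$ give
\[
\frac1n\sum_i\{\hat e_i\tilde d_i/s_n-F^*_{-i}(Z_i)\}^2=o_p(1),\qquad \frac1{n^2}\sum_{i\ne j}(\hat e_ik_{ij}-L_{ij})^2=o_p(1).
\]
By the Cauchy--Schwarz inequality, $\hat V_{0n}/(ns_n^2)=Q_{0n}^*+o_p(1)$ and $\hat V_n/(ns_n^2)=Q_n^*+o_p(1)$. Theorem~\ref{th1} for $F^*_S$ now gives Theorem~\ref{th3} and the first part of Theorem~\ref{th4}, with $v_n=EQ_n^*$. It also gives $\tau_n=v_n+o_p(1)$ under (C3).

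Whenever $\tau_n=v_n+o_p(1)$, continuity of Brownian paths gives $\BM_n(\tau_n)=\BM_n(v_n)+o_p(1)$. This proves Corollary~\ref{co1} and the rest of Theorem~\ref{th4}.

For Corollary~\ref{co2}, pass to a subsequence along which $\hat V_{0n}/(ns_n^2)\to v>0$ in probability. Put $a=\{v\log(1/\alpha)\}^{1/2}$ and $b=a/(2v)$. The rejection event is then $\BM_n(\tau_n)>a+b\tau_n+o_p(1)$. For $0<a'<a$, a standard Brownian motion ever reaches the line $a'+bt$ with probability $e^{-2a'b}$. Let $a'\uparrow a$ and note that $e^{-2ab}=\alpha$. $\Box$

\bigskip
\noindent{\it Proof of Proposition~\ref{pr1}.}
The assumption gives
\[
|L_S(z,z')|\le Ch^{-q/2}|\varepsilon|(1+|\varepsilon'|)I\{|B^\top(x-x')|\le h\}.
\]
Every ball of radius $2h$ has probability at most $Ch^q$ under the law of $B^\top X$. Hence $E(\kappa_{12}|Z_{-2})\le C(1+\varepsilon_1^2)$ and $E(n^{-1}\sum_j\kappa_{1j})^2\le C+C(nh^q)^{-1}$. With the bound on $Ed_1^8$, this proves (C1).

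Both inner products in (\ref{gamma}) are bounded by $C(1+|\varepsilon|)(1+|\varepsilon'|)I\{|B^\top(X-X')|\le2h\}$. So $\gamma_n^2\le Ch^q$, and (C2) holds. Finally, the Cauchy--Schwarz inequality gives
\[
(L_Sv)^2(z)\le C\varepsilon^2\int v^2(z')I\{|B^\top(x-x')|\le h\}P(dz').
\]
Integrating over $z$ yields $\|L_Sv\|^2\le Ch^q\|v\|^2$. $\Box$

\bigskip
\noindent{\it Proof of Proposition~\ref{pr2}.}
Put $\psi(z)=\varphi(x)\{y-\tilde g(x)\}$ and $\Omega=E\varepsilon^2\varphi(X)\varphi(X)^\top$. The eigenvalues of $\Omega$ lie in $[1/C,C]$. The coordinates of $\psi(Z)$ have bounded eighth moments and variances at least $1/C$.

We have $|EW_S|\le C\sqrt N$, so Rosenthal's inequality gives $[W_S]_8\le C\sqrt N$. Soft thresholding is 1-Lipschitz and vanishes at zero. Integrating first over the evaluation point, we get $[F_{-1}(Z_1)]_8\le C$ and $[L_{12}]_8\le CN^{-1/2}[\psi(Z)]_8\le C$. This proves (C1).

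For $|S|\ge n-3$ and large $n$, the Berry--Esseen theorem gives, uniformly in $k$ and $u>0$,
\begin{equation}\label{be}
\Pr\{\,||W_{S,k}|-c_0|\le u\}\le C(u+n^{-1/2}),\qquad \Pr\{|W_{S,k}|>c_0\}\ge1/C .
\end{equation}
Let $\Pi_S$ be the diagonal matrix with entries $I(|W_{S,k}|>c_0)$. Add $Z$ to $S$, or to $S+Z'$. The thresholded vector changes by $n^{-1/2}\{\Pi_S\psi(Z)+\varrho\}$, where
\[
|\varrho_k|\le|\psi_k(Z)|\,I\big\{||W_{S,k}|-c_0|\le n^{-1/2}(|\psi_k(Z)|+|\psi_k(Z')|)\big\}.
\]
By (\ref{be}), $E\varrho_k^4\le Cn^{-1/2}$, and so $[\varrho]_4\le C\sqrt N\,n^{-1/8}$. Hence each function in (\ref{gamma}) is within $Cn^{-1/8}$ in $[\cdot]_4$ of the corresponding section of
\[
L^0_S(z,z')=N^{-1/2}\varepsilon\,\varphi(x)^\top\Pi_S\psi(z'),
\]
where $A$ takes the place of $S$ in the second term of (\ref{gamma}). The inner product of two such sections is $N^{-1}\psi(Z)^\top\Pi_S\Omega\Pi_S\psi(Z')$, which has second moment at most $C/N$. Therefore $\gamma_n\le C(N^{-1/2}+n^{-1/8})$, and (C2) holds.

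For $S'$ as in (C3), $E(W_{S,k}-W_{S',k})^2\le C\eta$. By Chebyshev's inequality and (\ref{be}) with $u=\eta^{1/3}$, each diagonal entry of $\Pi_S-\Pi_{S'}$ is nonzero with probability at most $C(\eta^{1/3}+n^{-1/2})$. The same bound, up to a constant, then holds for $[L_S^0-L_{S'}^0]_2^2$. This proves (C3).

Finally, $E\{\varepsilon\varphi(X)\psi(Z)^\top\}=\Omega$, so
\[
\tr(L_S^0)^2=N^{-1}\tr(\Pi_S\Omega\Pi_S\Omega)\ge\tr(\Pi_S)/(CN).
\]
By (\ref{be}), $v_n=EQ_n^*\ge(1-n^{-1})E\tr L_S^2$ is bounded away from zero. Corollary~\ref{co1} applies. $\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. {\it Advances in Neural Information Processing Systems}, 33.

Bourgain, J. (1983). Some remarks on Banach spaces in which martingale difference sequences are unconditional. {\it Ark. Mat.}, 21, 163--168.

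{\it Cross-validation inference for comparing procedures with similar predictive performance} (2026). arXiv:2612.26897.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields}, 75, 261--277.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. Preprint.

Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. {\it J. Amer. Statist. Assoc.}, 91, 674--688.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. {\it Ann. Statist.}, 29, 153--193.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it J. R. Stat. Soc. B}, 78, 1013--1035.

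Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal.}, 14, 1--16.

Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.

H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. {\it Ann. Statist.}, 21, 1926--1947.

Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. {\it J. R. Stat. Soc. B}, 82, 773--795.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli}, 30, 683--711.

Last, G., Molchanov, I. and Schulte, M. (2024). Normal approximation of Kabanov--Skorohod integrals on Poisson spaces. {\it J. Theoret. Probab.}, 37.

Lei, J. (2026). Neural-network-powered new-physics searches by predictive goodness of fit. arXiv:2611.28414.

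Niu, C., Guo, X. and Zhu, L. (2015). Enhancements of nonparametric generalized likelihood ratio test: bias-correction and dimension reduction. arXiv:1507.06090.

Nualart, D. (2006). {\it The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Stute, W. (1997). Nonparametric model checks for regression. {\it Ann. Statist.}, 25, 613--641.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it J. Econometrics}, 75, 263--289.

}
\end{document}
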